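\documentclass[conference,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\bg}{\vv{g}}
\newcommand{\bw}{\vv{w}}
\newcommand{\bz}{\vv{z}}
\newcommand{\bx}{\vv{x}}
\newcommand{\Prob}{\mathsf{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A CONTRACTION ARGUMENT FOR ROBUST AND SUBLINEAR COMPRESSIVE SENSING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized LDPC scheme of Chen and Guo recovers an $n$-dimensional $k$-sparse signal in Gaussian noise. It uses $O(k\log n)$ measurements and operations for a known discrete alphabet, and $O(k\log^2 n)$ for real entries bounded away from zero. This paper gives a short and complete proof of both results for the same scheme. The estimation errors of the peeling decoder solve a linear system whose matrix is within $1/2$ of the identity in spectral norm. Hence peeling at most doubles the standard deviation of an estimate. This observation replaces the error propagation graph and the component structure of random hypergraphs. It also lowers the cost for real entries to $O(k\log n\log k/\log\log k)$.
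\end{abstract}

\section{Introduction}

In compressive sensing, a vector with $n$ entries, only $k$ of them nonzero, is reconstructed from far fewer than $n$ linear measurements. Designs based on sparse graphs do so in time sublinear in $n$~\cite{pawar,shofa}. They hash the entries into bins, read an entry from a bin that contains no other, and subtract it from its remaining bins. With noise and real-valued entries, every subtraction leaves a residue that disturbs the later estimates.

The established way to control these residues goes back to Price~\cite{price}. The graph is made so sparse that, by results of Karo\'nski and {\L}uczak~\cite{kl}, its components are small and have at most one cycle. Each error is then expanded as a sum over paths. The same component structure is used in~\cite{shofa} and, recently, in~\cite{fn}. Subtraction can be avoided by isolating every entry among $O(k\log k)$ bins, as in~\cite{cm}, but that is a different scheme and it pays the factor $\log k$ for every alphabet.

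Chen and Guo~\cite{cg} placed an error-control code in each of $O(k)$ bins. They obtained exact support recovery at cost $O(k\log n)$ for discrete alphabets and $O(k\log^2 n)$ for arbitrary ones. Their proof organizes the path expansion in an error propagation graph, a device that reappears in~\cite{cgw}. It relies on~\cite{kl} for the components, on~\cite{price} for termination, and on an early version of~\cite{li} for the detection of empty and crowded bins. The later version of~\cite{li} limits error propagation by truncating the peeling. One run then recovers a large fraction of the support, and full recovery takes $O(k\log^2 n\log\log n)$ measurements.

In this paper, we prove the two theorems of~\cite{cg} without considering paths, cycles or components. The simplification has two sources. First, an entry lies in only a constant number of bins, and the columns in a bin are nearly orthogonal. By the Cauchy--Schwarz inequality, the map that carries old errors into new estimates is therefore a contraction. Second, a single near-isometry estimate, in the spirit of~\cite{ct}, analyzes the test on all types of bins at once. Besides elementary tail bounds, we quote only a textbook bound on random matrices and the existence of linear-time codes. The proof also gives a smaller cost for arbitrary alphabets and an error bound that holds for all entries simultaneously.

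\section{System Model}

A fixed vector $\bx\in\mathbb{R}^n$ has support $S$, where $|S|\le k\le n$. We observe
\begin{align}
\vv{y}=\vv{A}\bx+\bz,
\end{align}
where $\bz$ has i.i.d.\ $\mathcal{N}(0,\sigma^2)$ entries. Probabilities refer to $\bz$ and to the independent random matrix $\vv{A}$.

In the \emph{arbitrary alphabet} case, we assume only that $|x_i|\ge\delta$ for $i\in S$. In the \emph{discrete alphabet} case, the entries lie in a known set $\mathcal{X}\ni 0$ whose points are at least $\delta$ apart, and rounding to $\mathcal{X}$ takes constant time. Every fixed finite alphabet qualifies. By rescaling $\vv{y}$ and then decreasing $\delta$, we may assume that $\sigma=1$ and $\delta\le1$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Put
\begin{align}
L=\lceil 3\ln n\rceil,\qquad D=\min\{t: t!\ge k^2\}.
\end{align}
Then $e^{-L}\le n^{-3}$ and $D=\Theta(\log k/\log\log k)$. We take $k$ large enough that $D\le L$. Implied constants do not depend on $n$, $k$, $\bx$ or the target error $\epsilon$.

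\section{Measurement Matrix Design}

We recall the design of~\cite{cg} and fix its free parameters. Let $d\ge3$ be a constant, and let the number of bins $b$ be a constant multiple of $k$ with $b\ge 8dk$. Each index independently chooses $d$ distinct bins uniformly at random. Let $\vv{H}$ be the resulting incidence matrix, and let $B_j$ be the set of elements of $S$ that chose bin $j$. Bin $j$ holds the $c$ measurements
\begin{align}
\vv{y}_j=\sum_{\ell\in B_j}x_\ell\bg_\ell+\bz_j,
\end{align}
where $\bg_\ell$ is column $\ell$ of a matrix $\vv{G}\in\{\pm1\}^{c\times n}$ independent of $\vv{H}$. There are $bc$ measurements in total.

The column $\bg_\ell$ has three parts: a codeword $\tilde{\bg}_\ell$ of length $c_0$ that encodes $\ell$, an all-one vector $\bar{\bg}_\ell$ of length $c_1$, and a vector $\dot{\bg}_\ell$ of $c_2$ uniform random signs. All these signs are independent. The same accents mark the corresponding parts of any vector in $\mathbb{R}^c$.

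The design calls for a constant-rate code with a linear-time decoder. By~\cite{spielman}, there is an absolute constant $\alpha\in(0,1)$ such that, for every $t$, some binary code with at least $2^t$ codewords and length $O(t)$ can be decoded from any $\alpha$ fraction of errors in $O(t)$ operations. Take $t=\lceil 2L/\alpha^2\rceil$, and let $N\ge t$ be the length. We repeat each bit $r$ times, and decode each such \emph{block} by majority before running that decoder. Here $r$ is an odd constant so large that the median of $r$ independent $\mathcal{N}(0,1)$ variables has magnitude at least $\delta/2$ with probability at most $\alpha/2$.

We set $c_0=rN$ and $c_1=\lceil 8L/\delta^2\rceil$, which are both $O(L)$, and
\begin{align}\label{eq:c2}
c_2=\begin{cases}CL&\text{for a discrete alphabet,}\\ CDL&\text{for an arbitrary alphabet,}\end{cases}
\end{align}
where $C\ge 64/\delta^2$ is a sufficiently large integer constant. The error analysis uses \eqref{eq:c2} only as a lower bound, so it also covers the choice $c=\Theta(\log^2 n)$ of~\cite{cg}.

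\section{Recovery Algorithm Design}\label{sec:algo}

The decoder is also that of~\cite{cg}. With $\tau=\delta^2/2$, its \emph{singleton test} acts on the current content $\bw$ of a bin as follows.
\begin{enumerate}
\item If $\|\dot{\bw}\|^2<c_2(1+\tau)$, reject.
\item Let $s$ be the sign of the mean of $\bar{\bw}$. Decode $\sgn(s\tilde{\bw})$ to an index $i$. If decoding fails, reject.
\item Let $a^*=\dot{\bg}_i^\top\dot{\bw}/c_2$, which minimizes $\|\dot{\bw}-a\dot{\bg}_i\|$ over $a\in\mathbb{R}$. If $\|\dot{\bw}-a^*\dot{\bg}_i\|^2>(c_2-1)(1+\tau)$, reject.
\item Accept, and return $i$ together with a value. The value is $\bg_i^\top\bw/c$ for an arbitrary alphabet, and the point of $\mathcal{X}$ nearest to $a^*$ for a discrete one.
\end{enumerate}

A bin that accepts is retired. When an index $i$ is returned for the first time, its value is recorded as $\hat{x}_i$ and $i$ joins a list. The decoder begins by testing every bin. While the list is nonempty, it removes an index $i$ from the list and, for each unretired bin of $i$, subtracts $\hat{x}_i\bg_i$ and tests that bin again. The order may follow any fixed rule that does not inspect the measured values. Entries that are never recorded are estimated as zero.

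At most $b$ indices are recorded, so there are at most $b+db$ tests. With $\vv{H}$ and $\vv{G}$ accessible by column, each test and the associated updates take $O(c)$ operations. Thus the number of measurements and the number of operations are both $O(kc)$.

\section{Main Results and Proof}

\begin{theorem}\label{thm:discrete}
Fix a discrete alphabet. For every $\epsilon>0$ there is a $k_0$ such that $\Prob\{\hat{\bx}\ne\bx\}<\epsilon$ for all $n\ge k>k_0$ and all $k$-sparse $\bx\in\mathcal{X}^n$. The scheme uses $O(k\log n)$ measurements and arithmetic operations.
\end{theorem}

\begin{theorem}\label{thm:general}
For all $\delta,\epsilon>0$ there is a $k_0$ with the following property. If $n\ge k>k_0$, and $\bx\in\mathbb{R}^n$ is $k$-sparse with all nonzero entries of magnitude at least $\delta$, then
\begin{align*}
\Prob\Big\{\supp(\hat{\bx})\ne\supp(\bx)\ \text{or}\ \max_i|\hat{x}_i-x_i|^2\ge\epsilon\Big\}<\epsilon .
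\end{align*}
The scheme uses $O(k\log n\log k/\log\log k)$ measurements and arithmetic operations, and in particular $O(k\log^2n)$.
\end{theorem}

The proof uses three properties of the design. The third is needed only for arbitrary alphabets.
\begin{itemize}
\item[(P1)] Every bin has $|B_j|\le D$.
\item[(P2)] For every nonempty $W\subseteq S$, some bin has $|B_j\cap W|=1$.
\item[(P3)] $|\bg_i^\top\bg_\ell|/c\le 1/(2\sqrt{dD})$ for all distinct $i,\ell\in S$.
\end{itemize}

As is customary for successive cancellation (see, e.g.,~\cite{li}), we first study an \emph{oracle run} of the decoder. In this run, bin $j$ accepts exactly when a single element of $B_j$ has not yet been subtracted from it, and it returns that element. Values are still computed from the noisy data as in Step~4. The schedule of the oracle run is determined by $\vv{H}$ and $S$, so it does not depend on the noise.

Under (P2), the oracle run records all of $S$. Otherwise, let $W$ be the set of unrecorded elements, and take a bin with $B_j\cap W=\{i\}$. This bin can return no index but $i$, so it is never retired. All its other elements are eventually subtracted, and then it does return $i$, a contradiction.

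Let $\vv{p}\in\mathbb{R}^S$, with $p_i=x_i-\hat{x}_i$, be the error vector of the oracle run. The next lemma is the entire analysis of error propagation.

\begin{lemma}\label{lem:error}
In the arbitrary alphabet case, fix $\vv{H}$ and $\vv{G}$ satisfying (P1)--(P3). For every $\vv{v}\in\mathbb{R}^S$, the variable $\vv{v}^\top\vv{p}$ is Gaussian with mean zero and variance at most $4\|\vv{v}\|^2/c$.
\end{lemma}

\begin{IEEEproof}
Let $m(i)$ be the bin that supplies $\hat{x}_i$. These bins are distinct, because a bin is retired when it accepts. At that moment, bin $m(i)$ holds
\begin{align*}
x_i\bg_i+\sum_{\ell\in B_{m(i)}\setminus\{i\}}p_\ell\bg_\ell+\bz_{m(i)} .
\end{align*}
Its inner product with $\bg_i/c$ is $\hat{x}_i$. Hence
\begin{align}\label{eq:system}
(\vv{I}+\vv{T})\vv{p}=\vv{e},\qquad e_i=-\bg_i^\top\bz_{m(i)}/c,
\end{align}
where $T_{i\ell}=\bg_i^\top\bg_\ell/c$ for $\ell\in B_{m(i)}\setminus\{i\}$, and $T_{i\ell}=0$ otherwise. This is the error recursion of~\cite{cg} in matrix form. The $e_i$ come from distinct fixed bins, so they are i.i.d.\ $\mathcal{N}(0,1/c)$.

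By (P1) and (P3), every row of $\vv{T}$ has squared norm at most $1/(4d)$. Every $\ell$ lies in at most $d$ of the bins $m(i)$. The Cauchy--Schwarz inequality therefore gives, for all $\vv{u}\in\mathbb{R}^S$,
\begin{align}
\|\vv{T}\vv{u}\|^2\le\frac{1}{4d}\sum_{i\in S}\ \sum_{\ell\in B_{m(i)}}u_\ell^2\le\frac14\|\vv{u}\|^2 .
\end{align}
So $\vv{I}+\vv{T}$ has an inverse of norm at most $2$. The claim follows from $\vv{v}^\top\vv{p}=\vv{v}^\top(\vv{I}+\vv{T})^{-1}\vv{e}$.
\end{IEEEproof}

Each property of the design follows from a union bound. For (P2), this is the usual count of stopping sets (see, e.g.,~\cite{iblt}).

\begin{lemma}\label{lem:design}
With probability $1-O(1/k)$, properties (P1) and (P2) hold, and so does (P3) in the arbitrary alphabet case.
\end{lemma}

\begin{IEEEproof}
Property (P1) fails with probability at most $b\binom{k}{D}(d/b)^D\le b/D!\le b/k^2$.

A set of size $s$ that violates (P2) has $s\ge2$ and occupies at most $t=\lfloor ds/2\rfloor$ bins. Since $d\ge3$, we have $t\ge s+1$. With $q_s=eds/(2b)<1$, a given set of size $s$ violates (P2) with probability at most
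\begin{align*}
\binom{b}{t}\Big(\frac tb\Big)^{ds}\le\Big(\frac{et}{b}\Big)^{t}\le q_s^{\,s+1}.
\end{align*}
There are at most $(ek/s)^s$ such sets, and $q_s\,ek/s=e^2dk/(2b)\le1/2$. So (P2) fails with probability at most $\sum_s q_s2^{-s}\le ed/b$.

By Hoeffding's inequality, $|\dot{\bg}_i^\top\dot{\bg}_\ell|\le\sqrt{2c_2L}$ for all distinct $i,\ell\in S$, except with probability at most $2k^2e^{-L}\le 2/n$. In that case
\begin{align*}
\frac{|\bg_i^\top\bg_\ell|}{c}\le\frac{c_0+c_1}{c_2}+\sqrt{\frac{2L}{c_2}}=O\Big(\frac{1}{\sqrt{CD}}\Big),
\end{align*}
with an implied constant independent of $C$. This gives (P3) for large $C$.
\end{IEEEproof}

Next we show that the singleton test agrees with the oracle whenever the residues in a bin are small. The statement is uniform in the residues, so their dependence on $\vv{G}$ and $\bz$ does no harm.

\begin{lemma}\label{lem:test}
Fix $\vv{H}$ satisfying (P1). With probability $1-O(1/n)$, the following holds for all bins $j$, all $U\subseteq B_j$, and all $\vv{u}\in\mathbb{R}^n$ supported on $B_j$ with
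\begin{align}\label{eq:gap}
|u_\ell|\ge\delta\ \text{ for }\ell\in U,\qquad \sum_{\ell\notin U}|u_\ell|\le\delta/2 .
\end{align}
The test accepts $\bw=\sum_\ell u_\ell\bg_\ell+\bz_j$ if and only if $|U|=1$, and it then returns the element $i$ of $U$. In the discrete case, if also $u_i\in\mathcal{X}$ and $u_\ell=0$ for $\ell\ne i$, the returned value is $u_i$.
\end{lemma}

\begin{IEEEproof}
We use the following case of~\cite[Theorem~4.6.1]{vershynin}. For each $\eta\in(0,1)$ there is a constant $C_\eta$ with this property: if $\vv{M}$ has $c_2\ge C_\eta L$ rows, at most $2L$ columns, and independent entries, each a uniform sign or $\mathcal{N}(0,1)$, then
\begin{align}\label{eq:gram}
\|\vv{M}^\top\vv{M}/c_2-\vv{I}\|\le\eta
\end{align}
with probability at least $1-2e^{-L}$. Take $\eta=\delta^2/10$ and $C\ge C_\eta$. For every bin $j$ and every one of the $n$ indices $i$, we require that:
\begin{itemize}
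\item[(a)] the matrix with columns $\dot{\bg}_\ell$, $\ell\in B_j\cup\{i\}$, and $\dot{\bz}_j$ satisfies \eqref{eq:gram};
\item[(b)] the mean of $\bar{\bz}_j$ has magnitude less than $\delta/2$;
\item[(c)] the median of $\tilde{\bz}_j$ has magnitude less than $\delta/2$ on all but at most $\alpha N$ blocks.
\end{itemize}
Condition (b) fails with probability at most $2e^{-c_1\delta^2/8}$, and (c) with probability at most $e^{-\alpha^2N/2}$ by Hoeffding's inequality. So each of these $O(n^2)$ conditions fails with probability at most $2e^{-L}\le2n^{-3}$. Assume that they all hold.

For any index $i$ and $a\in\mathbb{R}$, let $\rho$ be the norm of the vector obtained from $\vv{u}$ by subtracting $a$ from entry $i$. By (a), the energy $E=\|\dot{\bw}-a\dot{\bg}_i\|^2$ lies between $(1-\eta)(1+\rho^2)c_2$ and $(1+\eta)(1+\rho^2)c_2$. Since $\delta\le1$ and $c_2>12/\delta^2$,
\begin{align}
\rho\ge\delta\ &\Rightarrow\ E\ge(1+\tfrac45\delta^2)c_2>c_2(1+\tau),\label{eq:high}\\
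\rho\le\delta/2\ &\Rightarrow\ E\le(1+\tfrac38\delta^2)c_2<(c_2-1)(1+\tau).\label{eq:low}
\end{align}
If $U$ is empty, Step~1 rejects by \eqref{eq:low} with $a=0$. If $|U|\ge2$, then $\rho\ge\delta$ for all $i$ and $a$, so Step~3 cannot be passed.

Now let $U=\{i\}$. Step~1 is passed, by \eqref{eq:high} with $a=0$. By \eqref{eq:gap}, every entry of $\bw-\bz_j$ has magnitude at least $\delta/2$ and the same sign as the corresponding entry of $u_i\bg_i$. Moreover, $\bw-\bz_j$ is constant on the all-one part and on each block. So $s=\sgn(u_i)$ by (b), and at most $\alpha N$ majority votes are wrong by (c). Step~2 therefore finds $i$. Step~3 is passed, by \eqref{eq:low} with $a=u_i$ and the minimality of $a^*$.

Finally, if $u_\ell=0$ for $\ell\ne i$, then $a^*-u_i=\dot{\bg}_i^\top\dot{\bz}_j/c_2$ is an off-diagonal entry of the matrix in \eqref{eq:gram}. Its magnitude is at most $\eta<\delta/2$, so rounding gives $u_i$.
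\end{IEEEproof}

It remains to compare the real run with the oracle run. Assume the conclusions of Lemmas~\ref{lem:design} and~\ref{lem:test}, and suppose that the two runs have agreed up to some test of a bin $j$. Let $U$ be the set of elements of $B_j$ not yet subtracted from it. The input to the test is $\sum_{\ell\in B_j} u_\ell\bg_\ell+\bz_j$, where
\begin{align}\label{eq:state}
u_\ell=x_\ell\ \text{ for }\ell\in U,\qquad u_\ell=p_\ell\ \text{ for }\ell\in B_j\setminus U .
\end{align}
If \eqref{eq:gap} holds, the real test makes the oracle's decision and computes the same value, so the runs continue to agree.

For a discrete alphabet, suppose inductively that all values recorded so far are exact. Then the residues in \eqref{eq:state} vanish, \eqref{eq:gap} holds, and any value returned by this test is exact by Lemma~\ref{lem:test}. Since the oracle run records all of $S$, we have $\hat{\bx}=\bx$ with probability $1-O(1/k)$. Together with the cost $O(kc)=O(kL)$ from Section~\ref{sec:algo}, this proves Theorem~\ref{thm:discrete}.

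For an arbitrary alphabet, note that $\sum_{\ell\in B_j}|p_\ell|$ is the maximum of $\vv{v}^\top\vv{p}$ over at most $2^D$ sign vectors $\vv{v}$ supported on $B_j$. Conditioning only on a design that satisfies (P1)--(P3), Lemma~\ref{lem:error} and $c\ge 64DL/\delta^2$ give
\begin{align}
\Prob\Big\{\sum_{\ell\in B_j}|p_\ell|>\delta/2\Big\}&\le2^De^{-\delta^2c/(32D)}\le e^{-L},\\
\Prob\{p_i^2>1/D\}&\le2e^{-c/(8D)}\le2e^{-L}.
\end{align}
We exclude these events for all $j$ and all $i\in S$, which adds $O(k/n^3)$ to the failure probability. Then \eqref{eq:gap} holds at every test, and the two runs coincide. The recorded indices are exactly those of $S$, and their values are nonzero because $|p_i|\le\delta/2$. Thus, with probability $1-O(1/k)$,
\begin{align}
\supp(\hat{\bx})=S,\qquad\max_i|\hat{x}_i-x_i|^2\le\sigma^2/D,
\end{align}
where the original scale has been restored. Since $D\to\infty$ with $k$ and the cost is $O(kc)=O(kDL)$, this proves Theorem~\ref{thm:general}.

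\end{document}
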